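\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\title{One Sphere of Histories Proves Polynomial Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two data sets can yield the same predictor while their losses first differ at a single Taylor coefficient of our choosing. We use such pairs to give a short proof of the polynomial closure theorem of Jenkinson Alvarez. That theorem says that exact cumulative learning with a smooth convex residual loss has a finite continuous state precisely when the loss is polynomial. In dimension $d$, degree $D$ costs $r=\binom{d+D}{D}-1$ coordinates, and $r-d$ once the current predictor is fixed. We assign to each monomial a block of unweighted observations, indexed by the even vertices of a cube. The blocks form an explicit sphere of histories whose antipodes respond differently to some next observation. The Borsuk--Ulam theorem then gives both counts and the nonpolynomial obstruction together. The proof needs no tangent chart, inverse-function theorem, rank estimate, or classification of invariant function spaces. It also shows that the counts persist when all features lie in an arbitrarily small ball about the origin.
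\end{abstract}

\section{How can unweighted data vary one coefficient at a time?}
A cumulative learner minimizes a regularized sum of losses, and would like to keep a few numbers in place of its data. \citet{alvarez2026} determined when this can be done exactly for smooth convex residual losses, how many numbers are needed, and how many are still needed when the current predictor is known.

The upper bounds come from storing the coefficients of a polynomial. The work lies in the lower bounds. Unweighted observations cannot be combined with arbitrary real coefficients, and moving them usually moves the optimum. The original proof meets the first obstacle with a local chart in a space of gradient functions, and the second with a correction whose rank must be controlled. A separate spectral argument decides when that space is finite dimensional.

We replace these three arguments with one construction. Split the vertices of a $k$-dimensional cube by parity. The two halves have the same moments below order $k$, and at order $k$ they differ only in the product of all the coordinates. Mapped to feature vectors, they produce losses that first differ at one prescribed monomial. For $k\ge2$ each half is also centered, so it leaves the optimum in place. All that is asked of the loss is one point where its $k$th derivative is nonzero. Every available monomial therefore costs one coordinate, and a nonpolynomial loss makes all monomials available.

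\section{Polynomial closure: one lower bound covers every case}\label{sec:theorem}
A history $h$ is a finite sequence of observations $z=(x,y)\in\R^d\times\R$, and $hz$ denotes $h$ followed by $z$. Fix a $C^\infty$, $\lambda$-strongly convex $R:\R^d\to\R$, where $\lambda>0$, and a $C^\infty$ convex $\rho:\R\to\R$. Set
\begin{equation}\label{eq:objective}
 F_h(w)=R(w)+\sum_{(x,y)\in h}\rho(x^\top w-y),\qquad w_h=\argmin_wF_h(w).
\end{equation}
Since $F_h$ is strongly convex, $w_h$ exists and is the only zero of $\nabla F_h$. Knowing the prediction $q^\top w_h$ for every query $q$ is the same as knowing $w_h$.

A \emph{summary} of dimension $m$ on a family of histories is a map $S$ from that family to $\R^m$ which is continuous at each fixed length. It supports the \emph{present readout} if $S(h)$ determines $w_h$, and \emph{one continuation} if $(S(h),z)$ determines $w_{hz}$. A \emph{recurrent state} is a summary on all histories that supports the present readout and for which $(S(h),z)$ determines $S(hz)$. In particular it supports one continuation. Decoders and updates may be arbitrary functions and may use the length of $h$.

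\begin{theorem}[Polynomial closure; Theorem 3 of \citealp{alvarez2026}]\label{thm:main}
Fix any $w_0\in\R^d$, and put $\cH_0=\{h:w_h=w_0\}$ and $r_D=\binom{d+D}{D}-1$.
\begin{enumerate}
\item[(a)] If $\rho$ is a polynomial of degree $D\ge1$, the least dimension of a recurrent state is $r_D$. The least dimension of a summary supporting one continuation on $\cH_0$ is $r_D-d$.
\item[(b)] If $\rho$ is not a polynomial, no summary of finite dimension supports one continuation, even on $\cH_0$. Hence there is no recurrent state of finite dimension.
\item[(c)] If $\rho$ is nonconstant, the least dimension of a summary supporting the present readout on all histories is $d$. If $\rho$ is constant, no state is needed.
\end{enumerate}
\end{theorem}

\paragraph{Both counts are numbers of monomials.}
There are $r_D$ monomials of degrees $1,\ldots,D$ in $v=w-w_0$. For a loss of degree $D$, their coefficients in the accumulated loss form an additive state. On $\cH_0$, stationarity fixes the $d$ linear coefficients. The matching lower bounds hold whether or not the loss is polynomial.

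\begin{proposition}[One nonzero derivative forces both counts]\label{prop:lower}
Let $D\ge1$ and suppose that $\rho^{(D)}$ is not identically zero. A summary supporting one continuation on all histories has $m\ge r_D$. A summary supporting one continuation on $\cH_0$ has $m\ge r_D-d$.
\end{proposition}
A nonpolynomial loss satisfies the hypothesis for every $D$, so part (b) needs no argument of its own.

\section{A sphere of histories with distinguishable antipodes}\label{sec:sphere}
Under the hypothesis of Proposition~\ref{prop:lower}, none of $\rho',\ldots,\rho^{(D)}$ vanishes identically. Choose $t_1,\ldots,t_D$ with $\rho^{(k)}(t_k)\ne0$. Write
\[
 L_h(v)=\sum_{(x,y)\in h}\rho\bigl(x^\top(w_0+v)-y\bigr)
\]
for the accumulated loss centered at $w_0$.

\paragraph{The next observation can test any gradient.}
We keep the steering observation of \citet{alvarez2026}:
\begin{equation}\label{eq:steer}
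 z(h,w)=(x,\ x^\top w-t_1),\qquad x=-\nabla F_h(w)/\rho'(t_1).
\end{equation}
Appended to $h$, it moves the optimum to $w$. It does the same for another history only if the two gradients agree at $w$. A summary may therefore merge two histories of one length only if their objectives differ by a constant.

\paragraph{Half a cube isolates a monomial.}
For a monomial $v^\alpha=v_{i_1}\cdots v_{i_k}$ of degree $k=|\alpha|\in\{1,\ldots,D\}$, with $i_1\le\cdots\le i_k$, and for $s\in\R$, define
\begin{equation}\label{eq:block}
 x_\eps(s)=\eps_1s\,e_{i_1}+\eps_2e_{i_2}+\cdots+\eps_ke_{i_k},\qquad \eps\in\{-1,1\}^k.
\end{equation}
Call $\eps$ \emph{even} if $\eps_1\cdots\eps_k=1$, and \emph{odd} otherwise. The \emph{block} $B_\alpha(s)$ has one observation for each even $\eps$, in a fixed order, with feature $x=x_\eps(s)$ and label $x^\top w_0-t_k$. That observation contributes $\rho(t_k+x^\top v)$ to the loss. Changing the sign of $s$ exchanges the two halves of the cube, which gives, for each fixed $s$ and as $v\to0$,
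\begin{equation}\label{eq:parity}
 L_{B_\alpha(s)}(v)-L_{B_\alpha(-s)}(v)=2^k\rho^{(k)}(t_k)\,s\,v^\alpha+O(\norm v^{k+1}).
\end{equation}

\paragraph{A concrete pair with equal predictor and curvature.}
Take $d=1$, $R(w)=w^2/2$, $\rho(t)=t^4$, $w_0=0$, and $t_3=1$. The blocks for $v^3$ at $s=1$ and $s=-1$ have features $(3,-1,-1,-1)$ and $(1,-3,1,1)$, and all labels are $-1$. Their losses are
\[
 4+72v^2\pm96v^3+84v^4.
\]
Both have optimum zero. Their difference is $192v^3=2^3\rho'''(1)v^3$.

\paragraph{Each block supplies one coordinate of the sphere.}
Let $A$ be either $\{\alpha:1\le|\alpha|\le D\}$ or $\{\alpha:2\le|\alpha|\le D\}$. Let $z_0=z(\varnothing,w_0)$ steer the empty history to $w_0$. For $u\in\R^A$, concatenate in a fixed order:
\begin{equation}\label{eq:sphere}
 h(u)=\bigl(z_0,\ (B_\alpha(u_\alpha))_{\alpha\in A}\bigr).
\end{equation}
These histories have a common length and depend affinely on $u$. For $u\ne0$, equation~\eqref{eq:parity} separates $h(u)$ from $h(-u)$ at the lowest degree where $u$ is nonzero. A summary with fewer than $|A|$ coordinates must nevertheless merge some such pair on the unit sphere. For the second choice of $A$, the features of every block sum to zero, and the whole sphere lies in $\cH_0$. Appendix~\ref{app:proof} checks each of these steps and completes Theorem~\ref{thm:main}.

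\section{Bounded observations need the same memory}\label{sec:bounded}
The original classification assumes unrestricted features and labels. Our antipodes already differ arbitrarily close to $w_0$, so both the blocks and the distinguishing observation can be made small.

\begin{proposition}[Small features suffice]\label{prop:bounded}
Let $\delta>0$ and let $I$ be a nonempty open interval. Restrict all past and future observations to $Z=\{(x,y):\norm x<\delta,\ -y\in I\}$. If $D\ge1$ and $\rho^{(D)}$ is not identically zero on $I$, both bounds of Proposition~\ref{prop:lower} hold, for every $w_0$.
\end{proposition}
With $I=\R$, parts (a) and (b) of Theorem~\ref{thm:main} therefore hold for features in any ball about the origin. For a real-analytic loss they also hold with labels in any open interval. Appendix~\ref{app:bounded} gives the rescaling.

\paragraph{Some freedom in the features is still required.}
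As \citet{alvarez2026} observes, the loss $e^t$ with the single scalar feature $x=1$ has the one-coordinate state $\sum_ie^{-y_i}$. Proposition~\ref{prop:bounded} shows that a bound on the feature norm alone creates no such exception.

\section{Relationship to the original proof and earlier methods}\label{sec:discussion}
\paragraph{The theorem and the steering observation are due to Jenkinson Alvarez.}
So is the upper bound by coefficient storage. The proof in \citet{alvarez2026} is the only earlier one we know. Our contribution is the family \eqref{eq:sphere}, which replaces the four steps in Table~\ref{tab:steps}. No result of that paper is assumed. Its Theorem 2, a prerequisite there, is recovered in Appendix~\ref{app:span} as a consequence.

\begin{table}[ht]
\caption{Steps of the original lower bound and their replacements.}\label{tab:steps}
\centering\small
\begin{tabular}{@{}lp{6.3cm}l@{}}\toprule
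Purpose & \citet{alvarez2026} & Here\\\midrule
Unweighted family & Evaluation coordinates, tangent spans, inverse-function theorem (Lemmas 12, 13) & Formula \eqref{eq:block}\\
Fixed predictor & Varying balancing observation, rank inequality, second local chart (Lemma 14) & Features sum to zero\\
Nonpolynomial loss & Dilation-invariant spectrum and Cayley--Hamilton (Appendix B.1) & Let $D$ grow\\
Exact count & Span of translates and of powers of linear forms (Appendix B.2) & Count the blocks\\\bottomrule
\end{tabular}
\end{table}

\paragraph{The parity identity is classical.}
Splitting a cube by parity to match low moments goes back to \citet{prouhet1851}, and the algebra behind \eqref{eq:parity} is the polarization identity. \citet{lin2017} use the same signed sum to multiply $k$ numbers with $2^k$ smooth neurons. Extracting every monomial from a nonpolynomial function, by choosing a point where each derivative is nonzero, is the device of \citet{leshno1993}. Here the positive and negative terms of the signed sum become two unweighted data sets, joined by the parameter $s$. This bypasses the theory of invariant function spaces, which also underlies the related sufficiency theorem of \citet{mattner2000}.

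\paragraph{Antipodal collisions are a standard lower-bound method.}
They underlie the continuous widths of \citet{devore1989}. \citet{he2026} apply them to attention states with equal present outputs. \citet{syed2026} apply them to Janossy pooling, together with alternating cube sums of the encoder. \citet[Proposition 27]{alvarez2026} uses them for a separate question about projectors. In our proof Borsuk--Ulam takes the place of invariance of domain. Some topological input is unavoidable, since Theorem~\ref{thm:main}(c) implies that $\R^d$ has no continuous injection into $\R^{d-1}$.

\paragraph{Scope.}
Our histories have length at most $1+2^{D-1}r_D$, while the original existence argument uses at most $r_D+1$ observations. This does not affect Theorem~\ref{thm:main}, which concerns one dimension valid at all lengths. The finite-bit, logistic, and attention theorems of \citet{alvarez2026} are separate results that we do not revisit.

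\paragraph{Conclusion.}
An exact learner must keep one coordinate for every nonconstant monomial that its loss can express. Fixing the predictor saves only the linear ones, because every higher monomial can be varied by data whose gradient vanishes at the optimum.

\subsection*{AI use statement}
The argument and the text were produced by an AI system.

\subsection*{Reproducibility statement}
Appendix~\ref{app:proof} proves the main theorem from the definitions in Sections~\ref{sec:theorem} and~\ref{sec:sphere}. Its only input beyond calculus and elementary convexity is the Borsuk--Ulam theorem. No step relies on computation.

\appendix
\section{Polynomial closure: complete proof}\label{app:proof}
We use the Borsuk--Ulam theorem in the following form \citep[Theorem 2.1.1]{matousek2003}: if $0\le m<n$, every continuous map $f$ from the unit sphere of $\R^n$ to $\R^m$ satisfies $f(u)=f(-u)$ for some $u$.

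\subsection{Steering and parity}
\begin{lemma}[Steering]\label{lem:steer}
Let $z=z(h,w)$. For any history $h'$, we have $w_{h'z}=w$ if and only if $\nabla F_{h'}(w)=\nabla F_h(w)$. In particular, $w_{hz}=w$.
\end{lemma}
\begin{proof}
By \eqref{eq:steer}, $\nabla F_{h'z}(w)=\nabla F_{h'}(w)+\rho'(t_1)x=\nabla F_{h'}(w)-\nabla F_h(w)$.
\end{proof}

\begin{lemma}[Parity blocks]\label{lem:block}
Every block satisfies \eqref{eq:parity}. If $|\alpha|\ge2$, then $\nabla L_{B_\alpha(s)}(0)=0$ for all $s$.
\end{lemma}
\begin{proof}
In \eqref{eq:block}, negating $s$ has the same effect as negating $\eps_1$. The features of $B_\alpha(-s)$ are thus the $x_\eps(s)$ with $\eps$ odd. Put $a_1=sv_{i_1}$ and $a_j=v_{i_j}$ for $j\ge2$. The left side of \eqref{eq:parity} is then
\[
 \sum_{\eps\in\{-1,1\}^k}\eps_1\cdots\eps_k\;\rho(t_k+\eps_1a_1+\cdots+\eps_ka_k).
\]
Expand $\rho$ at $t_k$ through order $k$, with remainder $O(\norm v^{k+1})$, and multiply out the powers. A term that omits some $a_j$ cancels in the sum over $\eps_j$. The only term of order at most $k$ containing every $a_j$ is $\rho^{(k)}(t_k)\prod_j\eps_ja_j$. It contributes $2^k\rho^{(k)}(t_k)\,a_1\cdots a_k$, and $a_1\cdots a_k=sv^\alpha$. This proves \eqref{eq:parity}.

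If $k\ge2$, negating $\eps_j$ and one other sign permutes the even vectors, so $\sum_{\eps\text{ even}}\eps_j=0$ for each $j$. Hence $\nabla L_{B_\alpha(s)}(0)=\rho'(t_k)\sum_{\eps\text{ even}}x_\eps(s)=0$.
\end{proof}

\subsection{Both lower bounds}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For the first bound take $A=\{\alpha:1\le|\alpha|\le D\}$, of size $r_D$. For the second take $A=\{\alpha:2\le|\alpha|\le D\}$, of size $r_D-d$. In the second case $h(u)\in\cH_0$ for all $u$: the observation $z_0$ makes the gradient at $w_0$ zero, and by Lemma~\ref{lem:block} no block changes it. In both cases, therefore, $u\mapsto S(h(u))$ is defined and continuous on $\R^A$.

Suppose $m<|A|$. Borsuk--Ulam gives a unit vector $u$ with $S(h(u))=S(h(-u))$. These histories have the same length, so they have the same optimum after any common observation. Lemma~\ref{lem:steer}, applied to $z(h(u),w)$ for each $w$, gives $\nabla F_{h(u)}=\nabla F_{h(-u)}$. Thus $\Delta=L_{h(u)}-L_{h(-u)}$ is constant.

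Now let $k$ be the least $|\alpha|$ with $u_\alpha\ne0$. The observation $z_0$ and all blocks of lower degree are identical in the two histories. Summing \eqref{eq:parity} over the other blocks gives
\begin{equation}\label{eq:leading}
 \Delta(v)=2^k\rho^{(k)}(t_k)\sum_{|\alpha|=k}u_\alpha v^\alpha+O(\norm v^{k+1}).
\end{equation}
The displayed homogeneous polynomial is nonzero; choose $v$ where it does not vanish. Then $\Delta(0)=0$, while $\Delta(\tau v)/\tau^k$ has a nonzero limit as $\tau\to0$. So $\Delta$ is nonconstant on every ball about $0$, a contradiction.
\end{proof}

\subsection{Attainment and the present readout}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Proposition~\ref{prop:lower} gives both lower bounds. For attainment, $L_h$ is a polynomial of degree at most $D$; store its $r_D$ nonconstant coefficients. A new observation adds its own coefficients, which are polynomials in $(x,y)$. The stored vector determines $F_h$ up to a constant, and hence determines $w_h$, so it is a recurrent state. On $\cH_0$, the linear coefficients equal the known vector $\nabla L_h(0)=-\nabla R(w_0)$. The other $r_D-d$ coefficients then determine the full state and so support any continuation.

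(b) If $\rho^{(D)}$ vanished identically, $\rho$ would be a polynomial. Proposition~\ref{prop:lower} therefore gives $m\ge r_D-d$ on $\cH_0$ for every $D$, and $r_D\to\infty$.

(c) Let $\rho$ be nonconstant. The summary $S(h)=w_h$ has dimension $d$. It is continuous because strong convexity gives $\lambda\norm{w_{h'}-w_h}\le\norm{\nabla F_{h'}(w_h)}$, and the right side tends to zero as $h'\to h$ at fixed length. Conversely, the one-observation history $z(\varnothing,u)$ depends continuously on $u\in\R^d$ and has optimum $u$. If $m<d$, Borsuk--Ulam gives two such histories with equal summaries and distinct optima $\pm u$, which is impossible. Finally, if $\rho$ is constant, then $w_h=\argmin R$ for every $h$.
\end{proof}

\section{Two consequences of the construction}
Neither argument in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Small features and restricted labels}\label{app:bounded}
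\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
None of $\rho',\ldots,\rho^{(D)}$ vanishes identically on $I$, so choose every $t_k$ in $I$. Since $Z$ is open and contains each $(0,-t_k)$, there is $\delta'>0$ such that $(x,x^\top w_0-t_k)\in Z$ whenever $\norm x<\delta'$ and $k\le D$. Fix $0<\eta<\delta'/D$.

Modify \eqref{eq:sphere} in two ways, adjusting labels so that each residual at $w_0$ is unchanged. First, multiply every block feature by $\eta$. Second, replace $z_0$, whose feature we call $x_0$, by $M\ge1$ copies with feature $x_0/M$, where $\norm{x_0}/M<\delta'$. For $\norm u=1$, all features now have norm less than $\delta'$, so all observations lie in $Z$. The $M$ copies still cancel $\nabla R(w_0)$, and blocks of degree at least two still have zero gradient at $w_0$. Hence
\[
 \nabla F_{h(u)}(w_0)=\eta\,\rho'(t_1)\,u^{(1)},
\]
where $u^{(1)}\in\R^d$ lists the degree-one coordinates of $u$, and is zero if $A$ omits them. In the latter case $h(u)\in\cH_0$.

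In either case the feature of $z(h(u),w_0)$ has norm at most $\eta$, so this observation lies in $Z$. By continuity, $z(h(u),w)\in Z$ for all $w$ in some ball about $w_0$. If $m<|A|$, the Borsuk--Ulam collision and Lemma~\ref{lem:steer} therefore make $L_{h(u)}-L_{h(-u)}$ constant on a ball about $0$, for some unit $u$. But this difference is $v\mapsto\Delta(\eta v)$, with $\Delta$ as in \eqref{eq:leading}, and $\Delta$ is nonconstant on every such ball.
\end{proof}

\subsection{The gradient-span formula}\label{app:span}
Let $\mathcal G_\rho$ be the span of the functions $w\mapsto x\rho'(x^\top w-y)$, with $\rho$ nonconstant. Theorem 2 of \citet{alvarez2026} makes two assertions: equality of all one-step responses is equivalent to equality of accumulated gradients, and the least recurrent dimension is $\dim\mathcal G_\rho$, finite or infinite. The first follows from Lemma~\ref{lem:steer}, since equal gradients also remain equal after a common observation.

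For the second, take $w_0=0$ and suppose $\rho^{(D)}$ is not identically zero. By \eqref{eq:parity}, a nontrivial linear combination of the $r_D$ functions $L_{B_\alpha(1)}-L_{B_\alpha(-1)}$ has the form \eqref{eq:leading}, and so is nonconstant. Their gradients are thus independent elements of $\mathcal G_\rho$, and $\dim\mathcal G_\rho\ge r_D$. For a nonpolynomial loss this holds for all $D$. For a loss of degree $D$, equality holds because every element of $\mathcal G_\rho$ is the gradient of a polynomial of degree at most $D$. Theorem~\ref{thm:main} now gives the assertion.
\end{document}
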